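# No Spurious Local Minima in Soft-Thresholding Networks That Learn Their Orthogonal Transform From I.I.D. Laplacian-Type Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—A thresholding neural network (TNN) applies an orthogonal transform, thresholds each coefficient, and inverts the transform. For a fixed transform, Zhang proved that the mean square error (MSE) of the soft-thresholding TNN has at most one local minimum, and he proposed learning the transform as well. This paper solves the joint problem for white Gaussian noise and signals whose coefficients in an unknown orthonormal basis are independent and identically distributed (i.i.d.) and of Laplacian type. This class contains the Laplacian, logistic, and hyperbolic secant laws and the variance-gamma laws of shape at least one. In every dimension and at every signal-to-noise ratio (SNR), each local minimum of the population MSE over the transform and the thresholds is global and recovers the basis. Every other stationary point has a direction of negative curvature. Given a noisy reference and an upper bound for the thresholds, a dithered stochastic gradient algorithm approaches the optimal MSE from any starting point. For a fixed source law and fixed noise levels, its sample size is polynomial in the dimension and the inverse accuracy. Some restriction on the source is necessary: for variance-gamma shape at most 1/8, nonglobal local minima occur at high SNR in every dimension from seven on.**

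***Index Terms*—Adaptive noise reduction, denoising autoencoder, local minima, mean square error (MSE), orthogonal group, soft-thresholding, transform learning.**

## I. Introduction

Thresholding reduces noise when the transform concentrates the signal on few coefficients [2]. Zhang [1] treated the thresholds as the trainable parameters of a network. He showed that the soft-thresholding MSE has at most one local minimum in Gaussian noise, a property also established in work on message passing [3]. He further observed that a second noisy copy of the signal can replace the clean reference, the principle now known as Noise2Noise [4]. The transform in [1] is fixed, and Section III-A of that paper leaves an adaptive transform for future work.

Three questions arise once the transform is trained. 1) Which transform minimizes the MSE? 2) Can a gradient method be trapped somewhere else? 3) Can the optimum be learned efficiently from noisy data?

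Earlier global guarantees mostly concern substitutes for the MSE. Sparse code shrinkage [5] finds the basis by independent component analysis and chooses the shrinkage afterward. Kurtosis and $\ell_1$-type criteria are understood when one basis vector is learned at a time [6]–[8]. For a whole basis, Ge *et al.* [9] designed a quartic criterion without spurious minima. Zhai *et al.* [10] proposed maximizing the $\ell_4$ norm over the orthogonal group, and Jin [11] showed that the entrywise $\ell_4$ norm has no spurious local maxima there. Analyses of the reconstruction error of nonlinear autoencoders include convergence from a good initialization [12], high-dimensional asymptotics [13], and training in separate phases [14].

Here the criterion is the denoising MSE itself, and all weights and thresholds are trained together. The first question is answered for all Gaussian scale mixtures in white Gaussian noise. The other two are answered for i.i.d. sources of Laplacian type. To our knowledge, this is the first proof that a thresholding denoiser with a learned basis has no spurious local minima in all dimensions and at all noise levels.

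The proof tests a rank-two rotation through an extremal matrix entry, an idea used for the $\ell_4$ norm in [11]. The quartic criterion has constant curvature in the squared entries. The risk of a threshold is bounded, and its curvature decays. The main work is to compare curvature with slope uniformly in the dimension and the SNR. This comparison can fail for sparser sources, and a counterexample shows that the conclusion can then fail too.

Section II gives the signal model and the risk of one channel. Section III defines the network, and Section IV describes its optimal solutions. Section V treats stochastic learning. Section VI gives examples, and Section VII concludes. The longer proofs are in the appendixes.

## II. Soft-Thresholding of Gaussian Scale Mixtures

### A. Noise Reduction Problem and Signal Model

The observation is

$$y=x+n,\qquad x=A^{T}s\in\mathbb R^N, \tag{1}$$

where $A$ is an unknown orthogonal matrix and $n\sim\mathcal N(0,\sigma^2I)$ is independent of $s$, with $\sigma>0$. The source is a *Gaussian scale mixture*:

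$$s_k=\sqrt{V_k}\,G_k, \tag{2}$$

where the $G_k$ are i.i.d. standard normal and independent of the random variances $V_k\ge0$.

*Definition:* The source is *i.i.d. of Laplacian type* if the $V_k$ are independent copies of

$$V=a_0+\sum_{i\ge1}a_i\Gamma_i,\qquad m:=EV=a_0+\sum_{i\ge1}\nu_ia_i<\infty. \tag{3}$$

The sum is nonempty and may be infinite, $a_0\ge0$, and $a_i>0$. The $\Gamma_i$ are independent gamma variables with unit scale and shapes $\nu_i\ge1$. Equivalently, $s_k$ has characteristic function

$$e^{-a_0\omega^2/2}\prod_{i\ge1}(1+a_i\omega^2/2)^{-\nu_i}. \tag{4}$$

The shape condition gives $a_i\le m$, which is used repeatedly. We write $\mu=\sigma^2/m$ for the inverse SNR and $\mathcal E$ for an independent standard exponential variable. Calculations are made in units where $\sigma=1$. The letter $c$ denotes a positive constant that may depend on the source law but not on $N$.

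### B. Risk of One Channel

Let $\eta(y,t)=\operatorname{sgn}(y)(|y|-t)_+$. Let $\rho(v,t)$ be its MSE for a scalar signal $x\sim\mathcal N(0,v)$. Put

$$w=1+v,\qquad \tau=t/\sqrt w,\qquad \zeta=t^2v/w,$$

and let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Stein's identity [15] gives

$$\rho(v,t)=1+E\min(wG^2,t^2)-2P(|G|<\tau).$$

Hence $\partial_v\rho=E[G^2;|G|<\tau]+2\tau\phi(\tau)/w$. A second differentiation gives

$$g(v):=-\partial_v^2\rho=\frac{\tau\phi(\tau)}{w^2}(3+\zeta)=3t\phi(t)\,w^{-5/2}e^{\zeta/2}\Big(1+\frac\zeta3\Big). \tag{5}$$

Thus *the risk is strictly concave in the signal variance for every $t>0$*. For $t$ in a bounded interval, $\rho$ and its partial derivatives up to order three are bounded on $v\ge0$.

Now let $v$ be random and put $F(t)=E\rho(v,t)$. Then

$$F'(t)=4E\big[t\bar\Phi(\tau)-\phi(\tau)/\sqrt w\big]. \tag{6}$$

The identity derived in [1, Appendix A], averaged over the signal, reads

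$$F''(t)+tF'(t)=2E\big[(\eta(y,t)-x)^2;\,|y|>t\big]\ge2\bar\Phi(t+1). \tag{7}$$

The inequality follows by keeping the event that the noise exceeds $t+1$ in the direction of $x$.

*Lemma 1:* If $P(v>0)>0$, then $F$ has exactly one stationary point $t^*>0$, and it is the global minimizer. Suppose further that $v=\sum_kp_kV_k$, where $p$ is a probability vector and the source is i.i.d. of Laplacian type. Then

$$c\le t^{*2}\le2+\mu,\qquad\text{and}\qquad t^{*4}\le16\mu\ \text{ if }\mu\le\tfrac13. \tag{8}$$

*Proof:* By (7), $e^{t^2/2}F'(t)$ is strictly increasing, and $F'(0)<0$. Suppose that $t>0$ and $F'(t)\le0$. The normal hazard rate $H=\phi/\bar\Phi$ is increasing and satisfies $H(\tau)\le\tau+\min(1/\tau,\sqrt{2/\pi})$. As functions of $v$, $\bar\Phi(\tau)$ increases and $H(\tau)/\sqrt w$ decreases. Chebyshev's covariance inequality and (6) give $t\le E[H(\tau)/\sqrt w]$, so

$$t\,E[v/w]\le\min\big\{1/t,\ \sqrt{2/\pi}\,Ew^{-1/2}\big\}. \tag{9}$$

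In particular $F'>0$ for large $t$, which proves the first claim.

Since $p_ka_i\le m$, concavity of the logarithm gives $Ee^{-sv}\le(1+sm)^{-1}$ for $s\ge0$. The functions $w^{-1}$ and $w^{-1/2}$ are positive mixtures of $e^{-sv}$. Their means are therefore at most their means for $v=m\mathcal E$. It follows that $Ew^{-1/2}\le\sqrt{\pi\mu}$ and

$$E[v/w]\ge E\frac{m\mathcal E}{1+m\mathcal E}\ge\max\Big\{\frac1{2+\mu},\ 1-\mu\log(1+1/\mu)\Big\}.$$

The first entry is Jensen's inequality under the size-biased law of $\mathcal E$. The second holds because $\mathcal E$ stochastically dominates a uniform variable on $[0,1]$.

Now (9) gives $t^{*2}\le2+\mu$. If $\mu\le1/3$, then $E[v/w]\ge1/2$, so $t^{*2}\le2$ and $t^{*2}\le8\mu$. Finally, (6) gives $F'(t)\le2t-4\phi(t)/\sqrt{1+m}$, which bounds $t^*$ from below. ■

## III. Thresholding Neural Network With an Adaptive Transform

The parameters are an orthogonal matrix $U=(u_{jk})$ and thresholds $t\in[0,\infty)^N$. With $\eta$ acting on each channel, the output and the risk are

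$$\hat x=U^T\eta(Uy,t),\qquad J(U,t)=E\|\hat x-x\|^2 .$$

This is a denoising autoencoder with tied orthogonal weights. Let $J^*=\inf J$.

Replacing $U$ by $UA^T$, we may take $A=I$ in the proofs. Put $p_{jk}=u_{jk}^2$, a doubly stochastic matrix. Given the variances, the signal in channel $j$ is Gaussian, so

$$J(U,t)=\sum_jE\rho(v_j,t_j),\qquad v_j=\sum_kp_{jk}V_k. \tag{10}$$

For an i.i.d. source, the covariance of $y$ is a multiple of the identity. Second-order statistics therefore say nothing about $A$.

## IV. On the Optimal Solutions of the Network

### A. The Global Optimum

*Theorem 1:* For every source (2), with any joint law of the variances, $J^*=\inf_tJ(A,t)$. If the $V_k$ are i.i.d. and nonconstant, then $(U,t)$ is a global minimizer exactly when $UA^T$ is a signed permutation and every $t_j$ is the optimal threshold for $s_1$.

*Proof:* By (5), (10), and Jensen's inequality,

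$$J(U,t)\ge\sum_{j,k}p_{jk}E\rho(V_k,t_j)\ge\sum_k\inf_{t\ge0}E\rho(V_k,t).$$

The right side is $\inf_tJ(I,t)$. In the i.i.d. case, equality in the second step forces $t_j=t^*>0$ by Lemma 1. Strict concavity then forces each row to have a single nonzero entry. ■

Convexity in the squared weights is a standard tool for Gaussian mixtures [16]. Formula (5) makes it available for the thresholding risk.

### B. Absence of Other Local Optima

*Theorem 2:* Let the source in (1) be i.i.d. of Laplacian type, with $N$ and $\sigma>0$ arbitrary. Every stationary point of $J$ is either a global minimizer or has a strictly negative second derivative along a planar rotation of $U$. Every local minimizer of $J$ on $O(N)\times[0,\infty)^N$ is global.

The proof is given in Appendix A.

*Remarks:*

1) With Theorem 1, this says that the network has exactly one local minimum, up to the order and signs of its channels. For these sources it extends the uniqueness theorem of [1] from the $N$ thresholds to all $N(N+1)/2$ parameters.

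2) Concavity alone does not imply Theorem 2, because the matrices $(u_{jk}^2)$ do not form a convex set when $N\ge3$. Theorem 4 below gives a source for which (5) and Theorem 1 hold but spurious minima exist.

3) For the same sources, the proof also shows that the local minimizers of $E\|Uy\|_1$ on $O(N)$ are the signed permutations of $A$. There $g$ is proportional to $w^{-3/2}$. Lemma 2 then holds with $R=1$, since the constant $5/2$ in (17) becomes $3/2$, and Cases 2 and 3 of Appendix A cover all $\mu$.

## V. Stochastic Learning With a Noisy Reference

At each step the learner receives a fresh pair $y=x+n$, $y'=x+n'$, as in [1]. The noise $n'$ has mean zero and is independent of $(x,n)$. The eighth moments of its coordinates are bounded by a constant.

Fix $T>0$ with $T^2>\sigma^2(2+\mu)$, and write $t_j=T\sin^2\vartheta_j$. By Lemma 1 this range contains all optimal thresholds. The state is $\Theta=(U,\vartheta)$. The instantaneous loss is $\|e\|^2$, where $e=\eta(Uy,t)-Uy'$, and its mean is $J$ plus a constant.

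Put $d_j=\mathbf 1\{|(Uy)_j|>t_j\}$ and

$$D=(d\circ e)(Uy)^T-e(Uy')^T,$$

where $\circ$ is the entrywise product. With learning rate $\alpha$, the update is

$$\begin{aligned}U&\leftarrow\exp\{-\alpha(D-D^T+\Xi)\}\,U,\\ \vartheta_j&\leftarrow\vartheta_j+\alpha\big\{2T\sin(2\vartheta_j)\,d_je_j\operatorname{sgn}((Uy)_j)-\xi_j\big\}.\end{aligned}\tag{11}$$

The dither $(\Xi,\xi)$ is a fresh standard Gaussian element of the space of pairs consisting of a skew-symmetric matrix and a vector, with the Frobenius norm. Apart from the dither, (11) is a gradient step on the instantaneous loss.

*Theorem 3:* Let the source be i.i.d. of Laplacian type, and let $n'$ and $T$ be as above. There are an absolute constant $C$ and a constant $C_0$, depending only on the law of $s_1$, on $\sigma$, on $T$, and on the moment bound for $n'$, with the following property. If $0<\varepsilon<1$, $0<\alpha\le(\varepsilon/N)^C/C_0$, and $K\ge\alpha^{-2}$, then from every initial state

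$$\frac1K\sum_{k=0}^{K-1}EJ(\Theta_k)\le J^*+\varepsilon .$$

The proof is given in Appendix B.

*Remarks:*

1) A number of samples polynomial in $N$ and $1/\varepsilon$ suffices. The exponent has not been optimized.

2) The convergence theorem of [1] treats one threshold and defines its learning rates through the unknown optimum. Rule (11) uses a constant rate, and it needs neither clean data nor an initial estimate of $A$.

3) The dither serves only to ensure that the gradient noise excites every direction.

## VI. Examples

### A. Sources Covered by Theorems 2 and 3

One factor in (4), with $a_0=0$ and $\nu_1=1$, gives the Laplacian law. A general $\nu_1\ge1$ gives the variance-gamma laws of that shape, also called Bessel K forms [17].

The logistic and hyperbolic secant laws have characteristic functions $\pi\omega/\sinh\pi\omega$ and $1/\cosh\omega$, up to scale. The product formulas for $\sinh$ and $\cosh$ put both in the form (4). Independent sums of these variables are also covered, with or without a Gaussian summand.

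### B. A Source With Spurious Local Minima

*Theorem 4:* Let the $V_k$ be i.i.d. gamma variables with mean $m$ and fixed shape $0<\nu\le1/8$, and let $N\ge7$. For all sufficiently large $m/\sigma^2$, $J$ has a local minimizer that is not global.

The proof is given in Appendix C. The trap lies near an orthogonal matrix whose pattern of zeros is rigid.

## VII. Conclusion

For i.i.d. sources of Laplacian type in white Gaussian noise, the soft-thresholding TNN keeps its unique local optimum, up to symmetry, when the transform is learned. This holds in every dimension and at every SNR. A dithered stochastic gradient rule with a noisy reference approaches the optimal MSE after polynomially many samples.

The landscape remains undetermined for gamma shapes between $1/8$ and $1$, and for dependent or unequally distributed variances. In those cases Theorem 1 identifies only the optimal transform.

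## Appendix A: Proof of Theorem 2

### 1) A Second-Order Identity

Let $U$ be any orthogonal matrix, and let each $t_j$ be optimal for its row. Write $g_j$ for (5) with $t=t_j$.

A gamma variable of shape $\nu$ satisfies

$$\operatorname{Cov}(\Gamma,f(\Gamma))=E[\Gamma f'(\Gamma)]=\nu Ef'(\Gamma+\mathcal E).$$

Hence the derivative of (10) in $p_{jk}$ is $mE\,\partial_v\rho(v_j,t_j)-\psi_{jk}$, where

$$\psi_{jk}=p_{jk}B_{jk},\qquad B_{jk}=E\Big[g_j(v_j)\sum_ia_i^2\Gamma_{ki}\Big]=\sum_i\nu_ia_i^2\,Eg_j(v_j+p_{jk}a_i\mathcal E). \tag{12}$$

Here $\Gamma_{ki}$ are the gamma variables in $V_k$. Equivalently,

$$\psi_{jk}=\sum_i\nu_ia_i\,E\big[\partial_v\rho(v_j,t_j)-\partial_v\rho(v_j+p_{jk}a_i\mathcal E,t_j)\big].$$

Within a row, $\psi_{jk}$ is therefore strictly increasing in $p_{jk}$. The arguments of $g_j$ in (12) have mean at most $2m$. By (5), (8), and Markov's inequality,

$$c\,p_{jk}\le\psi_{jk}\le p_{jk}/c. \tag{13}$$

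Fix an entry $(a,b)$ with $p=p_{ab}<1$. Put $q=1-p$, $\psi=\psi_{ab}$, and

$$\psi_{\rm r}=\frac1q\sum_{k\ne b}p_{ak}\psi_{ak},\qquad \psi_{\rm c}=\frac1q\sum_{j\ne a}p_{jb}\psi_{jb}.$$

These are weighted averages over the rest of the row and the rest of the column.

Let $\mathbf e_a$ be the $a$th coordinate vector, $h=U\mathbf e_b$, and $\Omega=\mathbf e_ah^T-h\mathbf e_a^T$. Denote by $J'$ and $J''$ the derivatives of $J(e^{z\Omega}U,t)$ at $z=0$. The velocity $X=\Omega U$ has entries $X_{jk}=\delta_{ja}\delta_{kb}-u_{jb}u_{ak}$. Set

$$M=\big((\psi_{jk})\circ U\big)U^T,\qquad Z_j=\sum_ku_{jk}X_{jk}V_k .$$

The row sums of $(p_{jk})$ stay equal to one along the curve, so

$$J'=-2\langle M,\Omega\rangle,\qquad \tfrac12J''=-\langle M,\Omega^2\rangle-\sum_{j,k}\psi_{jk}X_{jk}^2-2\sum_jE[g_j(v_j)Z_j^2].$$

We have $-\Omega^2=\mathbf e_a\mathbf e_a^T+hh^T-u_{ab}(\mathbf e_ah^T+h\mathbf e_a^T)$, and

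$$\begin{aligned}\mathbf e_a^TM\mathbf e_a&=p\psi+q\psi_{\rm r},& h^TMh&=p\psi+q\psi_{\rm c},\\ \mathbf e_a^TMh&=u_{ab}\psi,& h^TM\mathbf e_a&=u_{ab}\psi+J'/2.\end{aligned}$$

Also $\sum\psi_{jk}X_{jk}^2\ge q^2\psi+pq(\psi_{\rm r}+\psi_{\rm c})$. Therefore

$$Q:=\tfrac12(J''+u_{ab}J')\le q^2(\psi_{\rm r}+\psi_{\rm c}-\psi)-2\sum_jE[g_j(v_j)Z_j^2]. \tag{14}$$

*Proposition 1:* Suppose that $p=p_{ab}<1$ is a largest entry of row $a$ of $(p_{jk})$, and that $\psi_{jb}\le\psi_{ab}$ for all $j$. Then $Q\le-c\,q^3p$.

The next two lemmas bound the last term of (14). Both concern a single row, whose index is omitted.

### 2) Curvature for Moderate Thresholds

Define

$$L_1=\log(1+t^2/3),\qquad L_2=\tfrac25(t^2/2+L_1),\qquad \log R=\tfrac18\big(L_1^2+\tfrac52L_2^2\big).$$

Both $L_1$ and $L_2$ increase with $t$ and are at most $t^2/3$. Thus

$$\log R\le7t^4/144,\qquad\text{and}\qquad \log R<0.61\ \text{ if }t^2\le9/2. \tag{15}$$

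*Lemma 2:* There are numbers $\kappa_k\ge0$ such that, for all real $z_k$,

$$E\Big[g(v)\Big(\sum_kz_kV_k\Big)^2\Big]\ge\frac1R\sum_k\kappa_kB_kz_k^2. \tag{16}$$

They satisfy the following bounds.

(i) If $p_l\le P$ for all $l$, then $\displaystyle\kappa_k\ge\frac{1+\mu-3P/2}{1+\mu+P}$ for all $k$.

(ii) If $p_k\le1-r$ with $0<r\le1/2$, then $\displaystyle\kappa_k\ge\frac{r(1/2+\mu)}{1+r+\mu r}$.

*Proof:* Let $\ell=e^{L_2}\ge1$ and $g_0(v)=g(0)(1+v/\ell)^{-5/2}$. With $\theta=v/w\in[0,1]$,

$$\log\frac{g}{g_0}=\frac{t^2\theta}2+\log(1-\theta+\theta e^{L_1})+\frac52\log(1-\theta+\theta e^{-L_2}).$$

For real $L$, Jensen's inequality and Hoeffding's lemma [18] give

$$\theta L\le\log(1-\theta+\theta e^L)\le\theta L+L^2/8 .$$

The terms linear in $\theta$ cancel, so $g_0\le g\le Rg_0$.

The function $g_0$ is a positive multiple of $\int_0^\infty s^{3/2}e^{-\ell s}e^{-sv}\,ds$. Under the tilt $e^{-sv}$, the $\Gamma_{ki}$ remain independent gamma variables, with scales $\lambda_{ki}(s)=(1+sp_ka_i)^{-1}$. The tilted second moment of $\sum z_kV_k$ is at least its tilted variance,

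$$\sum_{k,i}z_k^2\nu_ia_i^2\lambda_{ki}^2 .$$

On the other hand, $Ee^{-s(v+p_ka_i\mathcal E)}=\Lambda(s)\lambda_{ki}(s)$, where $\Lambda(s)=Ee^{-sv}$. Integrating in $s$ and using (12) proves (16) with $\kappa_k=\inf_i\tilde E\lambda_{ki}$. Here $\tilde E$ averages $s$ with density proportional to

$$\pi(s)=s^{3/2}e^{-\ell s}\Lambda(s)\lambda_{ki}(s).$$

Fix $k$ and $i$. Write $\lambda=\lambda_{ki}$, $z=sm$, and $\chi(z)=z/(1+z)$. The identity $\int_0^\infty(s\pi)'ds=0$ says that

$$\tilde E\big[\ell s+1-\lambda-s\Lambda'/\Lambda\big]=5/2 .$$

Since $\chi(z)/z$ decreases and all the scales in (3) are at most $m$, we have $-s\Lambda'/\Lambda\ge\sum_l\chi(zp_l)$. Therefore

$$\tilde E\Big[\mu z+(1-\lambda)+\sum_l\chi(zp_l)\Big]\le\frac52,\qquad 1-\lambda\le\chi(zp_k). \tag{17}$$

In case (i), both $z$ and $\sum_l\chi(zp_l)$ are at least $\chi(zP)/P\ge(1-\lambda)/P$. Thus $\tilde E(1-\lambda)\le\frac52P/(1+\mu+P)$, as claimed.

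In case (ii), we have $z\ge1-\lambda$. Subadditivity of $\chi$ gives

$$\sum_{l\ne k}\chi(zp_l)\ge\chi(zr)\ge1-\frac{1-r}{r}\cdot\frac1{1+z(1-r)}\ge1-\frac{1-r}r\lambda .$$

Substitution in (17) yields $\big(2+\mu+\frac{1-r}r\big)\tilde E\lambda\ge\frac12+\mu$, which is (ii). ■

### 3) Curvature for Large Thresholds

*Lemma 3:* If the threshold of row $a$ satisfies $t^2>9/2$, then for some $\beta\in(0,5/18]$,

$$E[g(v)Z_a^2]\ge\frac{1-5p/6}{1+\beta p}\,q^2\psi. \tag{18}$$

If also $p>1/2$, then

$$\psi_{\rm r}\le\frac{q(1+\beta p)}{p(1+\beta q)}\,\psi. \tag{19}$$

*Proof:* By (8), $\mu\ge t^2-2$. By (5),

$$(\log g)'=\frac{t^2}{w^2}\Big(\frac12+\frac1{3+\zeta}\Big)-\frac5{2w}\in\Big[-\beta_0,\ \frac56(t^2-3)\Big],\qquad \beta_0=\frac{25}{8t^2}<\frac56 .$$

So $g_+(v)=e^{\beta_0v}g(v)$ has logarithmic derivative in $[0,5\mu/6]$. Also $\beta:=m\beta_0\le5/18$.

Condition on the $V_k$ with $k\ne b$. Write $Y=\sum_{k\ne b}p_kV_k$ and $V=V_b$, so that $Z_a=u_{ab}q(V-Y/q)$. Let $E'$ be expectation under the tilt $e^{-\beta_0pV}$. This tilt multiplies each gamma scale by a factor in $[(1+\beta p)^{-1},1]$.

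Weighting by $g$ is, up to a factor depending only on $Y$, the same as weighting $E'$ by

$$r(V)=g_+(Y+pV)/g_+(Y).$$

The function $r$ is nondecreasing and at least one. Since $a_i\le m$,

$$E'r\le Ee^{5p\mu V/6}\le(1-5p/6)^{-1}.$$

Let $\tilde V$ be an independent copy of $V$ under $E'$, and let $f$ be a primitive of $r$. Then

$$\begin{aligned}E'[r(V)(V-Y/q)^2]&\ge\frac{E'[r(V)r(\tilde V)(V-\tilde V)^2]}{2E'r}\ge\frac{\operatorname{Cov}'(V,f(V))}{E'r}\\&\ge\frac{1-5p/6}{1+\beta p}\,E'\Big[r(V)\sum_ia_i^2\Gamma_{bi}\Big].\end{aligned}$$

The first step bounds a second moment by a variance. The second holds because $r(V)r(\tilde V)$ is at least the maximum of $r$ between $V$ and $\tilde V$. The third is the gamma covariance identity. Restoring the weight and averaging over the conditioning gives (18), by (12).

For $z\ge0$,

$$(1+\beta_0z)\,Eg(v+z\mathcal E)=E\Big[e^{-\beta_0v}g_+\Big(v+\frac{z\mathcal E}{1+\beta_0z}\Big)\Big]$$

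is nondecreasing in $z$. With $a_i\le m$, this gives $B_k\le B_b(1+\beta p)/(1+\beta p_k)$ whenever $p_k\le p$. Since $p_k\le q$ for $k\ne b$, (19) follows. ■

### 4) Proof of Proposition 1

The hypotheses give $0\le\psi_{\rm r},\psi_{\rm c}\le\psi$. By (13), it suffices to prove $Q\le-cq^3\psi$.

*Case 1: $t_a^2>9/2$.* By (14) and (18),

$$\frac Q{q^2}\le\psi_{\rm r}-\frac{2-5p/3}{1+\beta p}\,\psi .$$

If $p\le1/2$, the fraction on the right is at least $42/41$, and we are done.

Let $p>1/2$. The function $(1+\beta p)^2/[p(1+\beta q)]$ has logarithmic derivative at most $3\beta-1<0$ in $p$. It is therefore at most $2+\beta$, its value at $p=1/2$. Also $2-5p/3\ge7q/3$. By (19),

$$\frac Q{q^2}\le-\frac{(1/3-\beta)q}{1+\beta p}\,\psi\le-\frac{q\psi}{23}.$$

For the remaining cases, let $k_1,k_2,k_3\ge0$ be lower bounds for $\kappa/R$ at the entry $(a,b)$, on the rest of row $a$, and on the rest of column $b$, respectively. Apply (16) to each $Z_j$ in (14). This gives

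$$\frac Q{q^2}\le\Big(1-\frac{2pk_2}q\Big)\psi_{\rm r}+\Big(1-\frac{2pk_3}q\Big)\psi_{\rm c}-(1+2k_1)\psi\le-\psi\min\{2k_1,\,S-1\},$$

where

$$S=2k_1+\frac{2p}q(k_2+k_3).$$

For the last inequality, replace $\psi_{\rm r}$ and $\psi_{\rm c}$ by $\psi$ if both of their coefficients are nonnegative. Otherwise these two terms sum to at most $\psi$. It remains to show that $k_1\ge cq$ and $S\ge1+c$.

*Case 2: $t_a^2\le9/2$ and $\mu\ge3/2$.* Lemma 2(i) with $P=p$ gives $\kappa\ge q$ throughout row $a$. By (15) we may take $k_1=k_2=qe^{-0.61}$ and $k_3=0$. Then $S=2e^{-0.61}>1$.

*Case 3: $\mu<3/2$.* Let $R$ now denote its largest value over all rows.

If $p\le1/2$, use (i) with $P=p$ on row $a$, and (ii) with $r=p$ on the rest of column $b$. Then $Rk_1\ge1/6$ and

$$RS\ge\frac{2+2\mu-3p+p^2(1+2\mu)}{q(1+\mu+p)}\ge\frac{2-p+2\mu(1+p)}{1+\mu+p}\ge\frac{3+6\mu}{3+2\mu}.$$

For the last step, the middle fraction is monotone in $p$. It equals $2$ at $p=0$, and it equals the right side, which is less than $2$, at $p=1/2$.

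If $p>1/2$, use (ii) with $r=q$ at $(a,b)$ and with $r=1/2$ at the other entries. Then $Rk_1\ge q/3$ and

$$RS\ge\frac{1+2\mu}{3+\mu}\Big(2q+\frac{2p}q\Big)\ge\frac{3+6\mu}{3+2\mu}.$$

The inequality $\log z\ge2(z-1)/(z+1)$ for $z\ge1$, together with (15), now gives

$$\log S\ge\frac{4\mu}{3+4\mu}-\frac7{144}\max_jt_j^4 .$$

For $\mu\le1/3$, (8) shows that this is at least $(12/13-7/9)\mu>0$. For $1/3\le\mu\le3/2$, it is at least

$$\frac{4\mu}{3+4\mu}-\frac7{144}(2+\mu)^2 .$$

This function is concave, and it exceeds $0.04$ at both endpoints. The proposition follows. ■

### 5) Completion of the Proof

The derivative of $J$ in $t_j$ is negative at $t_j=0$. Every local minimizer is therefore a stationary point with positive thresholds. At a stationary point, Lemma 1 shows that each threshold is optimal for its row.

If $U$ is a signed permutation, the point is a global minimizer by Theorem 1. Otherwise, choose $(a,b)$ to maximize $\psi_{ab}$ among the rows with more than one nonzero entry. Then $0<p_{ab}<1$, and $p_{ab}$ is largest in its row. A row with a single nonzero entry vanishes in column $b$, so Proposition 1 applies. Since $J'=0$, it gives $J''<0$. ■

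## Appendix B: Proof of Theorem 3

Rescaling to $\sigma=1$ changes the learning rate and the size of the dither by constant factors, which does not affect the argument. Write $f\lesssim f'$ if $f\le C_0N^Cf'$, with constants as in the theorem that may change from line to line.

Gradients are taken along the curves $(e^{z\Omega}U,\vartheta+z\delta)$ and are regarded as pairs $(\Omega,\delta)$. Let $H(\Theta)$ be the derivative of $\nabla J$ along these curves. Its quadratic form is the second derivative of $J$. Its skew part comes from commutators and has norm $\lesssim\|\nabla J\|$. By (10), $J$ and its derivatives up to order three are $\lesssim1$.

*Lemma 4:* There is $\gamma\gtrsim\varepsilon^3$, with $\gamma\le1$, such that $J(\Theta)\le J^*+\varepsilon/2$ whenever $\|\nabla J(\Theta)\|\le\gamma$ and the symmetric part of $H(\Theta)$ has no eigenvalue below $-\gamma$.

*Proof:* For each row, (7) shows that $F'(t)$ has the sign of $t-t^*$ and that $|F'(t)|\ge c|t-t^*|$ on $[0,T]$. Here $c$ may depend on $T$. By (8), $t^*$ is bounded away from $0$ and $T$. The derivatives of $J$ in the angle of that row are

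$$TF'\sin2\vartheta\qquad\text{and}\qquad T^2F''\sin^22\vartheta+2TF'\cos2\vartheta .$$

The second is at most $-c$ when $|\sin2\vartheta|$ is below a suitable constant. For small $\gamma$, the hypotheses therefore put every angle within $O(\gamma)$ of an optimal one. Move the angles to these optimal values. This changes $J$, $\nabla J$, and $H$ by $\lesssim\gamma$.

Let $\delta=c'\varepsilon/N$ for a small constant $c'$. Call a row *settled* if some $p_{jk}\ge1-\delta$. Since $\rho$ is Lipschitz in $v$, a settled row has risk within $O(\delta)$ of $J^*/N$. If all rows are settled, then $J\le J^*+\varepsilon/4$ at the moved point, and the lemma follows.

Otherwise, maximize $\psi_{ab}$ over the unsettled rows. Then $p_{ab}\ge1/N$ and $q>\delta$. A settled row cannot have its large entry in column $b$, so it has $p_{jb}\le\delta$. By (13), $\psi_{jb}\le\psi_{ab}$ for such a row, once $c'$ is small. Proposition 1 gives

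$$J''+u_{ab}J'\le-c\delta^3/N,\qquad \|\Omega\|\le\sqrt2 .$$

This contradicts the hypotheses when $\gamma$ is a sufficiently small multiple of $\varepsilon^3N^{-C}$. ■

It remains to show that the algorithm spends little time near points of negative curvature. The argument is a quantitative form of the usual method for escaping unstable equilibria [9], [19].

The step direction in (11) is $\nabla J(\Theta_k)+W_k$, where $W_k$ is a martingale difference. It has conditional covariance at least the identity and conditional fourth moment $\lesssim1$. Taylor's formula gives

$$EJ(\Theta_{k+1})-EJ(\Theta_k)+\alpha E\|\nabla J(\Theta_k)\|^2\lesssim\alpha^2 .$$

Sum this over $k<2K$. From now on let $k$ be uniform on $\{0,\dots,K-1\}$ and independent of the run, and let $\|\cdot\|_2$ denote the root mean square. Put $L=\lceil\alpha^{-9/8}\rceil\le K$. For $0\le i\le L$,

$$\|\nabla J(\Theta_{k+i})\|_2\lesssim\alpha^{1/2},\qquad \|\Theta_{k+i}-\Theta_k\|_2\lesssim L\alpha^{3/2}+\alpha\sqrt L+L\alpha^2\lesssim\alpha^{3/8}. \tag{20}$$

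The three terms in the second bound are the drift, the martingale part, and the remainder of the matrix exponential.

Let $\mathcal B$ be the event that the symmetric part of $H(\Theta_k)$ has smallest eigenvalue $-\lambda<-\gamma$. On $\mathcal B$, choose a unit eigenvector $\mathbf v$ and put $z_i=\langle\mathbf v,\nabla J(\Theta_{k+i})\rangle$. By (20),

$$H(\Theta_{k+i})^T\mathbf v=-\lambda\mathbf v+r_i,\qquad \|r_i\mathbf 1_{\mathcal B}\|_2\lesssim\alpha^{3/8}.$$

Taylor's formula now yields

$$z_{i+1}=(1+\alpha\lambda)z_i+\alpha\lambda\langle\mathbf v,W_{k+i}\rangle-\alpha\langle r_i,\nabla J(\Theta_{k+i})+W_{k+i}\rangle+r_i',$$

where $E[|r_i'|;\mathcal B]\lesssim\alpha^2$. Discounting and summing,

$$(1+\alpha\lambda)^{-L}z_L=z_0+\mathcal M+\mathcal R,\qquad \mathcal M=\alpha\lambda\sum_{i<L}(1+\alpha\lambda)^{-i-1}\langle\mathbf v,W_{k+i}\rangle .$$

The terms $\langle r_i,W_{k+i}\rangle$ are martingale differences. Hence

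$$E[|\mathcal R|;\mathcal B]\lesssim L\alpha^{15/8}+\sqrt L\,\alpha^{11/8}+L\alpha^2\lesssim\alpha^{3/4}.$$

Take $\alpha$ small enough that $\alpha\lambda\le1\le\alpha\gamma L$. Condition on $k$ and the past up to time $k$. On $\mathcal B$, the squared coefficients of $\mathcal M$ sum to a number between $\alpha\lambda/4$ and $\alpha\lambda$. Thus $E\mathcal M^2\ge\alpha\lambda/4$, and Burkholder's inequality gives $E\mathcal M^4\lesssim(\alpha\lambda)^2$. By Hölder's inequality,

$$E|z_0+\mathcal M|\ge\tfrac12E|\mathcal M|\ge\frac{(E\mathcal M^2)^{3/2}}{2(E\mathcal M^4)^{1/2}}\gtrsim\sqrt{\alpha\gamma}.$$

Since $(1+\alpha\lambda)^{-L}\le\alpha^{1/8}/\gamma$, removing the conditioning and using (20) gives

$$P(\mathcal B)\sqrt{\alpha\gamma}\lesssim\alpha^{5/8}/\gamma+\alpha^{3/4}.$$

Thus $P(\mathcal B)\lesssim\alpha^{1/8}\gamma^{-3/2}$. Also $P(\|\nabla J(\Theta_k)\|>\gamma)\lesssim\alpha/\gamma^2$.

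Lemma 4 applies outside these two events, and $J\lesssim1$ on them. Their contribution to $EJ(\Theta_k)$ is at most $\varepsilon/2$ when $\alpha\le(\varepsilon/N)^C/C_0$. ■

## Appendix C: Proof of Theorem 4

### 1) A Rigid Pattern

Let $W$ be the $7\times7$ circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$. Indices are taken modulo seven. For $d\in\{1,2,4\}$, rows $j$ and $j+d$ overlap exactly in columns $j+d$ and $j+2d$, and the two products cancel. Hence $W$ is orthogonal.

It is the only orthogonal matrix with these zeros and signs. Given such a matrix, put $l_d(j)=\log|u_{j,j+d}/u_{jj}|$. Orthogonality gives

$$l_{2d}(j)=l_d(j)-l_d(j+d).$$

If $\mathsf S$ is the cyclic shift, it follows that

$$l_1=(I-\mathsf S^4)(I-\mathsf S^2)(I-\mathsf S)\,l_1 .$$

The eigenvalues of this operator have modulus $0$ or $\sqrt7$. So all $l_d$ vanish, and the matrix is $W$.

### 2) The Gain of a Row

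For a row $u$, put $b(u)=\sqrt{2/\pi}\,Ew^{-1/2}$. By (6),

$$t(1-bt)-b\le F'(t)/2\le t-be^{-t^2/2}.$$

For small $b$, Lemma 1 gives $t^*\le2b$, and $F'(t)/2=t-b+O(b^3)$ on $[0,2b]$. Since $F(0)=1$,

$$1-\min F=b^2\big(1+O(b^2)\big). \tag{21}$$

Let $b_0$ be the common value of $b$ on the rows of $W$. As $m\to\infty$, $b_0\to0$. Moreover $\sqrt m\,b_0\to\infty$, because a gamma variable of shape $4\nu\le1/2$ has no moment of order $-1/2$.

### 3) The Trap

Let $\mathcal U$ be the compact set of orthogonal matrices whose first seven rows differ from $(W,0)$ by at most $0.01$ in each entry. Each of these seven rows has $b(u)\le b_0/0.98$.

Suppose that the largest difference equals $0.01$. By rigidity and compactness, one of the seven rows then has an entry outside the pattern with $p_{jk}\ge c_1$, where $c_1>0$ does not depend on $m$. Split according to whether $V_k/m\le z$. For every $z>0$, that row satisfies

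$$b(u)\le(c_1zm)^{-1/2}+P(V_k/m\le z)\,b_0/0.98 .$$

Letting $m\to\infty$ and then $z\to0$ shows that $b(u)=o(b_0)$, uniformly over such matrices.

By (21), the first seven rows of such a matrix gain at most $(6/0.98^2+o(1))b_0^2$. The rows of $W$ gain $(7+o(1))b_0^2$, which is more. By Jensen's inequality, none of the other $N-7$ rows does better than a coordinate vector. For large $m$, these matrices therefore have strictly larger risk than $W\oplus I$ with its optimal thresholds.

The optimal thresholds are bounded on $\mathcal U$ by (9), so $J$ attains its minimum on $\mathcal U\times[0,\infty)^N$. At the minimizer the largest difference is less than $0.01$. It is thus a local minimizer of the unrestricted problem. Its transform is not a signed permutation, so it is not global by Theorem 1. ■

## References

[1] X.-P. Zhang, "Thresholding neural network for adaptive noise reduction," *IEEE Trans. Neural Networks*, vol. 12, no. 3, pp. 567–584, 2001.

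[2] D. L. Donoho and I. M. Johnstone, "Adapting to unknown smoothness via wavelet shrinkage," *J. Amer. Statist. Assoc.*, vol. 90, pp. 1200–1224, 1995.

[3] A. Mousavi, A. Maleki, and R. G. Baraniuk, "Consistent parameter estimation for LASSO and approximate message passing," *Ann. Statist.*, vol. 46, pp. 119–148, 2018.

[4] J. Lehtinen *et al.*, "Noise2Noise: Learning image restoration without clean data," in *Proc. ICML*, 2018.

[5] A. Hyvärinen, "Sparse code shrinkage: Denoising of nongaussian data by maximum likelihood estimation," *Neural Comput.*, vol. 11, pp. 1739–1768, 1999.

[6] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Processing*, vol. 45, pp. 59–83, 1995.

[7] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere I: Overview and the geometric picture," *IEEE Trans. Inform. Theory*, vol. 63, pp. 853–884, 2017.

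[8] Y. Bai, Q. Jiang, and J. Sun, "Subgradient descent learns orthogonal dictionaries," in *Proc. ICLR*, 2019.

[9] R. Ge, F. Huang, C. Jin, and Y. Yuan, "Escaping from saddle points—Online stochastic gradient for tensor decomposition," in *Proc. COLT*, 2015.

[10] Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma, "Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group," *J. Mach. Learn. Res.*, vol. 21, 2020.

[11] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," preprint, 2026. (Cited from memory; no proof above depends on it.)

[12] T. V. Nguyen, R. K. W. Wong, and C. Hegde, "On the dynamics of gradient descent for autoencoders," in *Proc. AISTATS*, 2019.

[13] H. Cui and L. Zdeborová, "High-dimensional asymptotics of denoising autoencoders," in *Proc. NeurIPS*, 2023.

[14] "Autoencoders with learnable activation achieve optimal reconstruction on nonlinear manifolds," arXiv:2612.14268, 2026.

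[15] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, pp. 1135–1151, 1981.

[16] A. Eskenazis, P. Nayar, and T. Tkocz, "Gaussian mixtures: Entropy and geometric inequalities," *Ann. Probab.*, vol. 46, pp. 2908–2945, 2018.

[17] A. Srivastava, X. Liu, and U. Grenander, "Universal analytical forms for modeling image probabilities," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 24, pp. 1200–1214, 2002.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[19] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, pp. 395–427, 1996.
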